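# The critical dimension for admissible estimation of linear projections in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of $a^T\beta$ under squared error loss in a linear regression with a fixed design of rank $n\le p$ and no sparsity. The least squares estimator, defined with a pseudo-inverse, is a weighted sum of the responses. It is admissible when the errors are normal. We take the errors to be i.i.d. with a known non-normal density that has mean zero and moments of all orders. Let $k\ge3$ be the order of the first non-zero cumulant after the variance, and let $s$ be the number of non-zero weights. For odd $k$ the estimator is inadmissible if and only if $s\ge k+1$, with one exception: when $k=3$, four weights that sum to zero give an admissible estimator. For a symmetric density it is inadmissible if and only if $s\ge k+2$. Hence the critical dimension is six for Laplace, logistic and uniform errors. For both classes of densities, if every weight is small relative to the norm of the weight vector, a dominating estimator removes a fixed fraction of the risk at weak signals.

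**MSC 2020 subject classifications:** Primary 62C15, 62J05; secondary 42B20.

**Keywords and phrases:** High-dimensional regression, linear projections, admissibility, non-normal errors.

## 1. Introduction

In a brain imaging study with 139 subjects and about 80000 predictors, Azriel and Schwartzman (2020) found a signal that was weak and not sparse. They proposed to estimate linear projections $\theta=a^T\beta$ of the coefficient vector by the *natural estimator* $\hat\theta=a^T(X^TX)^-X^TY$. For normal errors this estimator is minimax and admissible (see also Cohen, 1965). They concluded that a single projection, unlike the entire vector (Stein, 1956), does not call for regularization. Their regression model, however, only requires i.i.d. errors with mean zero and finite variance. Here we ask for which error laws and which projections the conclusion remains true.

When $n>p$, non-normality can be exploited through the residuals, as in Kagan, Linnik and Rao (1965). When $X$ has rank $n$ there are no residuals, and $\hat\theta$ is the best equivariant estimator for every error law. Any improvement is then a Stein effect for a single real parameter.

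Such an effect first appeared in a discrete example of Blackwell (1951). In 1960 Stein conjectured that the best equivariant estimator of one coordinate of a location vector is admissible in dimension at most three and inadmissible from dimension four on. Portnoy (1975) supported the conjecture with a class of examples. Berger (1976b) proved admissibility up to dimension three under regularity conditions. Berger (1976a) proved inadmissibility under a condition on third-order moments that leads to a heat operator; see also Brown (1979). This condition fails for symmetric errors, and we know of no earlier result that gives the critical dimension for them.

We determine admissibility exactly, for every design of rank $n$ and every identifiable projection. The errors have a known density with all moments, and either the first non-normal cumulant has odd order or the density is symmetric. Stein's number four turns out to be correct for errors with non-zero skewness, except for contrasts, and incorrect for all symmetric errors. For the same error laws we show that the possible gain is of the order of the risk itself when the weights of $\hat\theta$ are spread out.

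Reducing admissibility to a differential inequality is an idea of Brown and Berger. In the heat case the inequality is the one behind the critical exponent of Fujita (1966). For symmetric errors the operator is dispersive and has no maximum principle. We solve the inequality with estimates of the type of Strichartz (1977) and Kenig, Ruiz and Sogge (1987), interpolated as in Gutiérrez (2004). The hardest case is admissibility one step below the critical dimension. There we apply the method of Blyth (1951) to a prior that is an exact positive solution of the dispersive equation.

Section 2 describes the model and Section 3 states the results. Section 4 reduces the main theorem to four propositions, and Section 5 contains final remarks. The analytic tools and the proofs are in the appendices.

## 2. The natural estimator

### 2.1. Model

Let
$$Y=X\beta+\varepsilon,\qquad \beta\in\mathbb R^p,\tag{1}$$
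where $X$ is a fixed $n\times p$ matrix of rank $n$. The errors are i.i.d. from a known non-normal law $F$. We assume that $F$ has a Lebesgue density, mean zero, variance $\sigma^2$ and finite moments of all orders. Since the normal law is determined by its moments, there is a smallest $k\ge3$ whose cumulant $\kappa_k$ is not zero. If $F$ is symmetric, then $k$ is even. The loss is squared error.

### 2.2. Weights

The parameter $\theta=a^T\beta$ is identifiable if and only if $a$ is in the row space of $X$, which we assume. Put $b=X(X^TX)^-a$ and $\mu=X\beta$. Then
$$\theta=b^T\mu,\qquad \hat\theta=b^TY,\qquad E(\hat\theta-\theta)^2=\sigma^2\|b\|^2,$$
and $\mu$ ranges over $\mathbb R^n$. Let $s\ge1$ be the number of non-zero weights $b_j$. Typically $s=n$, whether or not $a$ is sparse. As $Y$ is a function of $X^TY$, every estimator below can be computed from the z-scores.

## 3. Properties of the natural estimator

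### 3.1. Admissibility

**Theorem 1.** *Assume the model of Section 2.*

*(I) Let $k$ be odd. Then $\hat\theta$ is inadmissible if and only if $s\ge k+1$, except that it is admissible when $k=3$, $s=4$ and $\sum_jb_j=0$.*

*(II) Let $F$ be symmetric. Then $\hat\theta$ is inadmissible if and only if $s\ge k+2$.*

*In each inadmissible case some estimator has strictly smaller risk at every $\beta$.*

Apart from the exception, the critical dimension is the smallest even number larger than $k$. It is four for centered exponential, gamma and log-normal errors, and six for Laplace, logistic and uniform errors. For example, the sum of $n$ independent Laplace observations with a common known scale is admissible for the sum of their locations exactly when $n\le5$. For $k=3$, the case $s\le3$ and the case of a heat operator are essentially due to Berger.

### 3.2. The size of the improvement

**Theorem 2.** *Assume the model of Section 2, with $k$ odd or $F$ symmetric. There are $\delta,c>0$, depending only on $F$, with the following property. If $\max_j|b_j|\le\delta\|b\|$, then some estimator $\tilde\theta$ has strictly smaller risk than $\hat\theta$ at every $\beta$, and*
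$$E(\tilde\theta-\theta)^2\le(1-c)\,\sigma^2\|b\|^2$$
*whenever $\max_j|\mu_j|\le\sigma$ and $\sum_j|b_j|\mu_j^2\le\sigma^2\|b\|$.*

For weights of equal size, the last condition reads $\|X\beta\|^2\le\sigma^2\sqrt n$. This is the order at which the chi-square test of the global null starts to have power. The gain is therefore available for weak, barely detectable signals, and it does not vanish as $n$ grows.

## 4. Reduction to an inequality

From now on $\sigma=1$ and $m=k-1$. We keep only the observations with non-zero weight, so that $b\in\mathbb R^s$; Appendix B.1 accounts for the others. With $\zeta=b^T\varepsilon$, the risk of $\hat\theta$ minus the risk of $\hat\theta-\psi(Y)$ is
$$\Delta_\psi(\mu)=2E\{\zeta\psi(\mu+\varepsilon)\}-E\psi^2(\mu+\varepsilon).$$
We call this the gain of $\psi$. Near the origin define the smooth functions
$$\ell(z)=\frac{E(\varepsilon_1e^{iz\varepsilon_1})}{E(e^{iz\varepsilon_1})}=iz+\frac{\kappa_k}{m!}(iz)^m+O(|z|^{m+1}),\qquad \Lambda(\omega)=\sum_jb_j\ell(\omega_j).\tag{2}$$

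Write $M(D)$ for the operator that multiplies $e^{i\omega\cdot y}$ by $M(\omega)$. A *cutoff* is a smooth even function with values in $[0,1]$ that equals one near the origin and has sufficiently small support. Fix a cutoff $\chi(\omega)=\prod_j\chi_0(\omega_j)$ and put $L=(\chi\Lambda)(D)$. This is convolution with a real Schwartz function.

For small $\eta$-frequencies $L$ describes the gain exactly. Let $\eta$ be independent of $\varepsilon$, with a Schwartz density whose characteristic function is supported where $\chi=1$. Put $\mathcal Sw(\mu)=Ew(\mu+\varepsilon+\eta)$. For every tempered function $w$,
$$E\{\zeta w(\mu+\varepsilon+\eta)\}=L\mathcal Sw(\mu),\tag{3}$$
because both sides are convolutions with Schwartz functions that have the same Fourier transform.

**Proposition 1.** *(I) If $u=0$ is the only bounded smooth real solution of $Lu\ge u^2/2$ on $\mathbb R^s$, then $\hat\theta$ is admissible.*

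*(II) Suppose that for some $1\le q<\infty$ there is a bounded linear map $G:L^q\to L^{2q}$ with $LG=\chi_1(D)$ for a cutoff $\chi_1$. Choose $\eta$ so that also $\chi_1=1$ on the support of its characteristic function. Then for every $w>0$ with $8\|G\|^2\|w\|_q\le1$ there is a $\psi$ with $\Delta_\psi\ge2\mathcal Sw>0$.*

**Proposition 2.** *Such a map $G$ exists in each of the following cases.*

*(I) $k$ is odd and $s=k+1$, with $\sum_jb_j\ne0$ if $k=3$.*

*(II) $F$ is symmetric and $s=k+2$.*

**Proposition 3.** *The hypothesis of Proposition 1(I) holds in each of the following cases.*

*(I) $s\le k$.*

*(II) $k=3$, $s=4$ and $\sum_jb_j=0$.*

*(III) $F$ is symmetric and $s=k+1$.*

Theorem 1 follows from these three propositions. Indeed, if $\psi$ depends on a subset of the observations, its gain involves only the weights in that subset. Also, among five non-zero numbers there are always four with a non-zero sum.

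To describe the remaining ingredient, normalize $\|b\|=1$. Write $y=tb+x$ and $\omega=\tau b+\xi$ with $x,\xi\in b^\perp$, and let
$$P(\xi)=\sum_jb_j\xi_j^m\quad(\xi\in b^\perp),\qquad \rho(t,x)=|t|^{1/m}+|x|.$$
At large scales $L$ behaves like $\partial_t+(\kappa_k/m!)P(\partial_x)$. Proposition 3(III) rests on a positive solution of the corresponding equation.

**Proposition 4.** *Let $m\ge3$ be odd and $s=m+2$. There is a smooth even function $A$ on $b^\perp\setminus\{0\}$, homogeneous of degree $-m$, such that $\nabla P\ne0$ and $\operatorname{rank}\nabla^2P\ge3$ on its support, and*
$$\pi_0(t,x)=\int_{b^\perp}A(\xi)e^{i(x\cdot\xi+tP(\xi))}d\xi>0\qquad\text{for all }(t,x)\ne0.$$

The integral is the sum of its smooth dyadic pieces $|\xi|\asymp r$. Since $\dim b^\perp=m+1$, rescaling and (A1) below show that such a piece is bounded by
$$Cr(1+r\rho)^{-3/2}.\tag{4}$$
Hence $\pi_0$ is continuous away from the origin, and $\pi_0(R^mt,Rx)=R^{-1}\pi_0(t,x)$.

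## 5. Final remarks

For the error laws of Theorem 1, a linear projection can be estimated without regularization only when it involves a few observations. The inadmissibility statements and Theorem 2 hold for designs of any rank, since the improvements are valid at every $\mu\in\mathbb R^n$.

The improved estimators use $F$, and some such knowledge is necessary. An estimator that is no worse than $\hat\theta$ under a normal law equals $\hat\theta$ almost everywhere, by admissibility and strict convexity of the loss.

One class of laws is not classified here, namely asymmetric laws with even $k$. For them we prove only admissibility for $s\le k$. We have not tried to optimize the constant $c$ in Theorem 2.

## Appendix A: Tools

The letters $c,C$ denote positive constants that may change between occurrences. We use the following standard facts (E. M. Stein, 1993, Chapter VIII; Hörmander, 1990, Chapter VII).

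**(A1) Oscillatory integrals.** If $g$ is real and $|g^{(j)}|\ge\lambda$ on an interval, with $j\ge2$, then van der Corput's lemma bounds $|\int e^{ig}a|$ over that interval by $C_j\lambda^{-1/j}(\sup|a|+\int|a'|)$. If $a$ is smooth with compact support, on which $\operatorname{rank}\nabla^2g\ge j$, then stationary phase gives
$$\Big|\int a(\xi)e^{i(x\cdot\xi+ug(\xi))}d\xi\Big|\le C(1+|u|+|x|)^{-j/2}.$$
Likewise, the Fourier transform of a smooth compactly supported measure on a submanifold is $O((1+|x|)^{-j/2})$ if the second fundamental form has rank at least $j$ in every normal direction. The constants are stable under small smooth perturbations.

**(A2) Interpolation.** For $0<\vartheta<1/3$ put
$$\frac1q=1-\vartheta,\qquad\frac1{q_0}=\frac{1-2\vartheta}{1-\vartheta},\qquad\gamma=\frac{1-3\vartheta}{1-\vartheta}.$$
The Riesz–Thorin theorem gives
$$\|U\|_{q_0\to q_0'}\le\|U\|_{2\to2}^{1-\gamma}\|U\|_{1\to\infty}^{\gamma},\qquad \|U\|_{q\to2q}\le\|U\|_{q_0\to2}^{1-\vartheta}\|U\|_{1\to\infty}^{\vartheta}.$$
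By the Hardy–Littlewood–Sobolev inequality, convolution with $|t|^{-(1+\vartheta)/2}$ maps $L^q(\mathbb R)$ to $L^{2q}(\mathbb R)$.

**(A3) Malgrange's preparation theorem.** A smooth complex function with $\Lambda(0)=0$ and $\partial_\tau\Lambda(0)=i$ factors near the origin as $e(\tau,\xi)\{i\tau-h(\xi)\}$, with $e,h$ smooth and $e(0)=1$.

We also need an elementary fact about $P$.

**(A4) The Hessian of $P$.** It is a multiple of the form $\sum_jb_j\xi_j^{m-2}w_j^2$ on $b^\perp$. Let $m\ge3$. If no coordinate of $\xi$ vanishes, the rank is at least $s-2$. Otherwise it equals the number of non-zero coordinates, because $b^\perp$ projects onto those coordinates. For $m=2$ the form is non-degenerate exactly when $\sum_jb_j\neq0$.

## Appendix B: Proofs

### B.1. Proof of Proposition 1

**Part (I).** Suppose that $\hat\theta-\psi(Y)$ is no worse than $\hat\theta$, where $\psi$ may depend on all $n$ observations. Then $E\psi^2\le2E\zeta\psi$, so $E\psi^2\le4\|b\|^2$ at every $\mu$.

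Fix the means of the observations with zero weight. Let $\psi_1$ and $\psi_2$ be the averages of $\psi$ and $\psi^2$ over those observations. Integrating the bound over $\mu$ in balls of a fixed large radius shows that the integrals of $\psi_2$ over unit balls are uniformly bounded. Hence $\psi_1$ is tempered.

By (3), $u=\mathcal S\psi_1$ is bounded and satisfies $u^2\le\mathcal S\psi_2\le2Lu$. So $u=0$ and $\mathcal S\psi_2=0$, which forces $\psi_2=0$ almost everywhere. As $F$ has a density, $E\psi^2=0$ at every $\mu$.

**Part (II).** We may replace $G$ by its real part. The map $v\mapsto G(w+v^2)$ is a contraction of the ball $\|v\|_{2q}\le2\|G\|\|w\|_q$. Let $v$ be its fixed point and put $\psi(y)=Ev(y+\eta)$. We have $L\mathcal Sv=\mathcal S(w+v^2)$, so Jensen's inequality and (3) give
$$\Delta_\psi\ge2L\mathcal Sv-\mathcal S(v^2)=2\mathcal Sw+\mathcal S(v^2).\qquad\square$$

### B.2. Proof of Proposition 2

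**Part (I).** Here $m$ is even and $\dim b^\perp=m+1$. Factor $\Lambda$ as in (A3). Setting $\tau=0$ shows that $g=\operatorname{Re}h=c_0P+O(|\xi|^{m+1})$ with $c_0\ne0$. We claim that for a cutoff $\chi_2(\xi)$ and some $\nu>1$,
$$\sup_x\Big|\int\chi_2(\xi)e^{i(x\cdot\xi+ug(\xi))}d\xi\Big|\le C(1+|u|)^{-\nu}.\tag{5}$$
For $m=2$ this follows from (A1) and (A4), with $\nu=3/2$.

Let $m\ge4$, so that $s\ge6$. We first show that, near any $\xi^0\ne0$, phases close to $P$ give decay $|u|^{-1-1/m}$. This is clear if the Hessian has rank at least three at $\xi^0$. Otherwise $\xi^0$ has exactly two non-zero coordinates, say the first two.

Let $v$ range over the vectors of $b^\perp$ supported on $\{1,2,3\}$. Choose $w\in b^\perp$ supported on $\{4,5,6\}$ with $P(w)\ne0$, which is possible by (A4). Then
$$P(\xi^0+v+zw)=P(\xi^0+v)+z^mP(w),$$
and the Hessian in $v$ is non-degenerate. Stationary phase in $v$ gives the factor $|u|^{-1}$. It leaves a phase in $z$ whose $m$-th derivative is close to $m!P(w)$, also after a small perturbation. Van der Corput's lemma gives the factor $|u|^{-1/m}$.

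After rescaling, the dyadic piece $|\xi|\asymp r$ of (5) is thus at most $Cr^{m+1}(1+|u|r^m)^{-1-1/m}$. Summing over $r$ proves (5) for any $\nu<1+1/m$.

Next define
$$M_t(\xi)=\chi_2(\xi)e^{th(\xi)}\big(1\{t>0,\ g(\xi)<0\}-1\{t<0,\ g(\xi)>0\}\big).$$
Both $|M_t|$ and $|M_t|^2$ are bounded by
$$\chi_2e^{-|t||g|}=\frac1\pi\int\frac{|t|}{t^2+u^2}\,\chi_2e^{iug}\,du.\tag{6}$$
By (5), the integral of (6) over $\xi$ is at most $C/|t|$. Therefore $\|M_t(D)\|_{1\to\infty}\le C/|t|$, and $g\neq0$ almost everywhere on $\{\chi_2>0\}$.

Choose $\vartheta$ so small that $\nu\gamma>1$. By (5) and (A2), the multiplier (6) maps $L^{q_0}$ to $L^{q_0'}$ with norm at most $C/|t|$. Plancherel's theorem then gives $\|M_t(D)\|_{q_0\to2}\le C|t|^{-1/2}$, and hence
$$\|M_t(D)\|_{q\to2q}\le C|t|^{-(1+\vartheta)/2}.$$
By (A2), the operator $G_0w(t,\cdot)=\int M_{t-t'}(D)w(t',\cdot)\,dt'$ maps $L^q$ to $L^{2q}$. Differentiation gives $\{\partial_t-h(D)\}G_0=\chi_2(D)$. Take a cutoff $\chi_1$ on whose support the factorization holds and $\chi=\chi_2=1$. Then $G=G_0\,(\chi_1/e)(D)$ satisfies $LG=\chi_1(D)$.

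**Part (II).** Now $\ell=i\lambda$ with $\lambda$ real, and $\Lambda=iH$ with $H=\sum_jb_j\lambda(\omega_j)$. On the support of $\chi_0$ we have $\lambda'\ge1/2$ and $|\lambda''(z)|\ge c|z|^{m-2}$.

Let $\varphi$ be smooth on $[0,\infty)$, with values in $[0,1]$, equal to one on $[0,1]$ and to zero beyond $2$. Put $\varphi_1=\varphi$ and $\varphi_S(t)=\varphi(t/S)-\varphi(2t/S)$ for $S=2,4,\dots$. Let $G_S$ have multiplier $-\chi\int_0^\infty\varphi_S(t)e^{itH}dt$. We will show that $\sum_S\|G_S\|_{q\to2q}<\infty$. This suffices, since
$$-iH\int_0^\infty\varphi(t/S)e^{itH}dt=1+\int\varphi'(u)e^{iSuH}du\longrightarrow1$$
boundedly on $\{H\ne0\}$, so that $G=\sum_SG_S$ satisfies $LG=\chi^2(D)$.

Fix $S$. Split each $\chi_0(\omega_j)$ into smooth dyadic pieces $|\omega_j|\asymp r_j$, collecting all frequencies below $S^{-1/m}$ in one piece with $r_j\asymp S^{-1/m}$. This writes $G_S$ as a sum of $O(\log^s2S)$ operators $U$. Consider one of them, and relabel so that $r_1\le r_2\le\dots\le r_s$.

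At time $t$ the kernel is a product of one-dimensional kernels $K_j(t,y_j)$. Van der Corput's lemma and the trivial bound give
$$|K_j|\le Cr_j(|t|r_j^m)^{-\alpha/2}\qquad(0\le\alpha\le1,\ |t|\le2S).$$
The substitution $z\mapsto\lambda(z)$ and Plancherel's theorem give $\int|K_j(t,y_j)|^2dt\le Cr_j$.

Use the second bound and the Cauchy–Schwarz inequality for $j=1,2$, and the first bound for the other $k$ indices. Consider any time profile bounded by one and supported in $|t|\asymp S'\le S$, or in $|t|\le2$ when $S'=1$. The corresponding operator has $L^2\to L^2$ norm at most $CS'$, and $L^1\to L^\infty$ norm at most $CB_\alpha(S')$, where
$$B_\alpha(S')=(r_1r_2)^{1/2}\prod_{j\ge3}r_j(S'r_j^m)^{-\alpha/2}.$$

The operator $U^*U$ has the same form, with squared frequency cutoffs and a time profile bounded by $2S$ on $|t|\le2S$. Split this profile dyadically and choose
$$\alpha=\frac{4\vartheta}{k(1-3\vartheta)},\qquad\text{so that}\qquad \frac{\gamma k\alpha}2=1-\gamma.$$
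Then (A2) gives
$$\|U\|_{q_0\to2}^2\le CS\sum_{S'\le S}(S')^{1-\gamma}B_\alpha(S')^\gamma\le CS\log(2S)\,B_\alpha(1)^\gamma.$$
Interpolating with $\|U\|_{1\to\infty}\le CB_1(S)$, we obtain
$$\|U\|_{q\to2q}^2\le C\log(2S)\,S^{1-(k+1)\vartheta}(r_1r_2)^{(1-\vartheta)/2}\prod_{j\ge3}r_j^{\,e},\qquad e=1-k\vartheta-\frac{2m\vartheta}k.$$

At $\vartheta=1/(k+1)$ we have $\alpha\le1/2$, $e<0$ and $1-\vartheta+ke=2/(k+1)$. Take $\vartheta$ slightly larger. The factors involving the $r_j$ are then at most $r_2^{1-\vartheta+ke}\le C$, and the exponent of $S$ is negative. The series converges, uniformly over weights with $1/2\le|b_j|\le1$. $\square$

### B.3. Proof of Proposition 3

Let $u$ be bounded, with $f=Lu\ge u^2/2$. It suffices to show that $f=0$.

**Part (I).** For $R\ge1$ put $\pi_R=(1+t^2/R^{2m}+|x|^2/R^2)^{-s}$. Then $|\partial_t\pi_R|$ and the derivatives of $\pi_R$ of order $m$ are at most $CR^{-m}\pi_R$. Also $\pi_R(y+z)\le C(1+|z|)^{2s}\pi_R(y)$. Since $\chi\Lambda=i\tau+O(|\omega|^m)$, Taylor's formula in the convolution gives $|L^*\pi_R|\le CR^{-m}\pi_R$. Consequently
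$$\int f\pi_R=\int uL^*\pi_R\le CR^{-m}\Big(\int f\pi_R\Big)^{1/2}\Big(\int\pi_R\Big)^{1/2}.$$
As $\int\pi_R=CR^{m+s-1}$, we get, for every $s$,
$$\int f\pi_R\le CR^{s-k}.\tag{7}$$

Let $s\le k$, and let $\pi_\infty$ be the increasing limit of $\pi_R$. By (7), $u\sqrt{\pi_\infty}\in L^2$. The functions $L^*\pi_R/\sqrt{\pi_\infty}$ are bounded in $L^2$ and tend to zero uniformly, hence weakly. Therefore $\int f\pi_R\to0$, and $f=0$.

**Part (II).** Now $\mathbf 1=(1,1,1,1)$ lies in $b^\perp$. Write $x=(z,x')$, with $z$ along $\mathbf 1$ and $x'\in\mathbb R^2$, and put
$$\pi_R=(1+z^2+t^2/R^4+|x'|^2/R^2)^{-4}.$$
At every point $v\mathbf 1$ we have $\Lambda=0$ and $\nabla\Lambda=\ell'(v)b$. So for each $z$, the kernel of $L$ integrates to zero over $(t,x')$, both alone and when multiplied by $x'$. Taylor's formula in $(t,x')$ gives $|L^*\pi_R|\le CR^{-2}\pi_R$. Since $\int\pi_R=CR^4$, the argument of Part (I) applies.

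**Part (III).** Here $m$ is odd, $\Lambda=iH$, and $L^*=-L$. Near the origin the zero set of $H$ is a graph $\tau=h(\xi)$, where $h$ is real, smooth and odd. We have $h=c_0P+O(|\xi|^{m+1})$ with $c_0\neq0$, and $|H|\le C|\tau-h(\xi)|$.

*Step 1: an exact positive solution.* Let $\varphi$ be a smooth characteristic function of a symmetric density on $b^\perp$, supported in the unit ball. With $A$ from Proposition 4 and a large $R_0$, put
$$\pi(t,x)=\int A(\xi)\varphi(R_0\xi)e^{i(x\cdot\xi+th(\xi))}d\xi.$$
This function is real and bounded, and $L\pi=0$.

The function $R_0\pi(R_0^mt,R_0x)$ is given by the same integral with $\varphi(\xi)$ and with $R_0^mh(\xi/R_0)$ in place of $h$. If we replace this phase by $c_0P$, we obtain $\pi_0(c_0t,\cdot)$ convolved with a probability density. By Proposition 4 and homogeneity, that convolution is at least $c/(1+\rho)$.

For large $R_0$ the dyadic pieces of both integrals obey (4). They differ by at most $Cr(r\rho)^m/R_0$. The total difference is therefore at most
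$$\frac C{1+\rho}\sum_z\min\big(z^{m+1}/R_0,\ z^{-1/2}\big),$$
where $z=r(1+\rho)$ runs over a geometric sequence. The sum tends to zero uniformly as $R_0\to\infty$. We fix $R_0$ so that $\pi\ge c/(1+\rho)$.

*Step 2: the cost of truncation.* Let $\chi_R(t,x)=\chi_*(t/R^m,x/R)$, where $\chi_*\ge0$ is smooth, equals one on $\{\rho\le1\}$ and vanishes on $\{\rho\ge3/2\}$. We claim that for large $R$,
$$\|L(\chi_R\pi)\|_2^2\le CR^{-1}\log R.\tag{8}$$
Put
$$\|\omega\|_R=R^m|\tau|+R|\xi|,\qquad k_R(\omega)=R^{2m+1}(1+\|\omega\|_R)^{-m-3}.$$
Let $\omega'=(h(\xi'),\xi')$ with $|\xi'|\le r$ and $r\ge1/R$. Since $|\nabla h(\xi)|\le C|\xi|^{m-1}$,
$$|(\chi\Lambda)(\omega)|\le Cr^{m-1}R^{-1}(1+\|\omega-\omega'\|_R)^m.$$

For dyadic $r$ between $1/R$ and $1$, let $\sigma_r$ be the measure $r^m|\xi|^{-m}d\xi$ carried to the graph of $h$. We restrict it to the support of $A(\xi)\varphi(R_0\xi)$ and to $r/2<|\xi|\le r$, or to $|\xi|\le r$ for the smallest $r$. The Fourier transform of $\chi_*$ decays rapidly, so that of $L(\chi_R\pi)$ is bounded by
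$$C\sum_r(rR)^{-1}\,k_R*\sigma_r.$$
Moreover,
$$\|k_R*\sigma_r\|_1\le Cr^{m+1},\qquad\|k_R*\sigma_r\|_\infty\le CRr^{1-m}.$$
For the smallest $r$, the second bound follows from the total mass of $\sigma_r$. For the other $r$ we have $|\nabla h|\ge cr^{m-1}$ on the support. A box with side $R^{-m}$ in $\tau$ and sides $R^{-1}$ in $\xi$ then has $\sigma_r$-measure at most $CR^{-2m}r^{1-m}$, and summing over boxes gives the bound.

For $r\le r'$, the inner product of the corresponding two terms is thus at most $CR^{-1}(r/r')^m$. Summing over $r$ and $r'$ proves (8).

*Step 3: conclusion.* Put
$$\alpha_j=2^{-j}\int_{\rho\le2^j}f,\qquad T_j=\alpha_0+\dots+\alpha_j.$$
By (7), $\alpha_j\le C$. Let $R=2^j$. Step 1 gives
$$cT_j\le\int f\chi_R\pi=-\int uL(\chi_R\pi).$$
The region $\rho>2R$ contributes $o(1)$, because $u$ is bounded and the kernel of $L$ decays rapidly. On $\rho\le2R$ we use $u^2\le2f$, the Cauchy–Schwarz inequality and (8). This yields $T_j\le C\sqrt{j\alpha_{j+1}}+o(1)$.

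Suppose that $f\not\equiv0$. Then for large $j$ we have $T_j\ge c$, and hence $T_j^2\le Cj(T_{j+1}-T_j)$ and $T_{j+1}\le CT_j$. It follows that
$$\frac1{T_j}-\frac1{T_{j+1}}\ge\frac cj.$$
The left side is summable and the right side is not, a contradiction. $\square$

### B.4. Proof of Proposition 4

**The case $m=3$.** We use planes on which $P$ takes the form $Q(z)=z_1^3-3z_1z_2^2$.

*Such a plane exists.* In the variables $v_j=b_j\xi_j$ we have $P=\sum_jc_jv_j^3$ on $\sum_jv_j=0$, where $c_j=b_j^{-2}$. Let $c_1$ be the largest coefficient and $v=(4,-1,-1,-1,-1)$, so that $P(v)>0$.

The conditions $w_1=0$, $\sum_jw_j=0$ and $\sum_jc_jv_j^2w_j=0$ define a space of dimension at least two. As $P$ is odd, this space contains some $w\ne0$ with $P(w)=0$. Then
$$P(z_1v+z_2w)=P(v)z_1^3-3\Big(\sum_jc_jw_j^2\Big)z_1z_2^2,$$
which becomes $Q$ after scaling.

*Definition of $A$.* The partial derivatives of $Q$ are coprime. So $\Gamma\mapsto Q\circ\Gamma$ is a local diffeomorphism from $2\times2$ matrices near the identity to binary cubics. Hence there is an open set of injective linear maps $M:\mathbb R^2\to b^\perp$ with $P\circ M=Q\circ\Gamma_M$, where $\Gamma_M$ depends smoothly on $P\circ M$.

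By (A4), the Hessian of $P$ has rank below three only on ten lines. Shrink the open set so that the ranges of its elements avoid these lines. On these ranges $\nabla P\neq0$ away from zero, since the same holds for $Q$.

Let $\varpi(M)$ be a smooth probability density with compact support in this set. Define $A(\xi)d\xi$ as the image of $\varpi(M)\,dM\,dz/|z|$ under $(M,z)\mapsto M\Gamma_M^{-1}z$. Substitute $z=\Gamma_Mz'$. Since $(M,z')\mapsto Mz'$ is a submersion for $z'\ne0$, the function $A$ is smooth. It is even and homogeneous of degree $-3$, and
$$\pi_0(t,x)=\int\varpi(M)\,V(t,\Gamma_M^{-T}M^Tx)\,dM,\qquad V(t,y)=\int_{\mathbb R^2}e^{i(y\cdot z+tQ(z))}\frac{dz}{|z|}.\tag{9}$$
As $V(0,y)=2\pi/|y|$, we have $\pi_0(0,x)>0$.

*Non-negativity for $t\ne0$.* We use a two-dimensional version of the classical integral formula for the square of the Airy function. Let $g_d(w)=\exp\{4itQ(w)-d|w|^2\}$ for $d>0$. The eigenvalues of $\nabla^2Q(z)$ are $\pm6|z|$, so a Gaussian integration gives
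$$\int g_d(w+z/2)\,\overline{g_d(w-z/2)}\,dw=\frac{\pi\,e^{itQ(z)-d|z|^2/2}}{(4d^2+144t^2|z|^2)^{1/2}}.$$

Let $W$ be the Fourier transform of $g_0$. It satisfies $\{y+4t\nabla Q(D)\}W=0$. The first equation plus $i$ times the second has the elliptic principal symbol $12t(z_1-iz_2)^2$. So $W$ is real-analytic, by analytic elliptic regularity (Hörmander, 1990, Theorem 8.6.1). Letting $d\to0$ gives
$$V(t,\cdot)=12|t|\,|W|^2/\pi.$$
Thus $V(t,\cdot)$ is non-negative and real-analytic. In polar coordinates,
$$V(t,0)=\int_0^{2\pi}\!\int_0^\infty\cos(tr^3\cos3\phi)\,dr\,d\phi>0.$$
Therefore $\pi_0(t,0)>0$, and $V(t,\cdot)$ vanishes on no open set.

*Strict positivity for $t\ne0$ and $x\ne0$.* Consider the complex cone on which $\nabla P(\xi)$ is a multiple of $x$. Its points satisfy $b_j\xi_j^2=\lambda x_j+\lambda'b_j$ for some $\lambda,\lambda'$, so it has dimension at most two in $\mathbb C^4$. For almost every $M$, the complexified range of $M$ meets it only at zero, and $M^Tx\ne0$. Fix such an $M$ with $\varpi(M)>0$.

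The binary quadratics $z\mapsto w\cdot\nabla P(Mz)$, $w\perp x$, have no common non-trivial zero, so two of them are coprime. Hence the variations $\nabla P(Mz)\cdot M'z$ with $M'^Tx=0$ span all binary cubics. We can therefore move $M$, keeping $M^Tx$ fixed, so that $\Gamma_M$ covers an open set. Then $\Gamma_M^{-T}M^Tx$ covers an open set too. The integrand in (9) is positive somewhere, so $\pi_0(t,x)>0$.

**The case $m\ge5$.** We concentrate $A$ near the zeros of $P$. Call $e\in b^\perp$ *good* if $P(e)=0$, $\nabla P(e)\ne0$, and $e$ has at least five non-zero coordinates.

*Every hyperplane of $b^\perp$ contains a good point.* The gradient of $P$ vanishes only where all $e_j^{m-1}$ are equal. So the zeros of $P$ that are not good lie in finitely many subspaces of dimension at most three. A hyperplane has dimension $m\ge5$, and therefore contains a plane that meets these subspaces only at zero. The odd function $P$ has a non-trivial zero in that plane.

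*A patch around a good point $e^0$.* By (A4), the Hessian of $P$ at $e^0$ has rank at least five. Its restriction to $\ker\nabla P(e^0)$ has rank at least three, and it annihilates $e^0$ by Euler's identity. Let $T$ be a complement of $e^0$ in that kernel, so that $\dim T=m-1\ge4$.

Choose a Euclidean norm on $b^\perp$ in which $e^0$ is a unit vector orthogonal to $T$, and in which the non-zero eigenvalues of the Hessian on $T$ are distinct. The second fundamental forms at $e^0$ of the part of the unit sphere where $P=0$ are the non-trivial combinations of the identity and the Hessian on $T$. Each has rank at least three.

Let $a_0\ge0$ be a smooth bump on this sphere, with small support and $a_0(e^0)>0$. Disintegrate $a_0(e)\,de$ into measures $\nu_u$ on the level sets $\{P=u\}$. They depend continuously on $u$, and by (A1) their Fourier transforms are $O((1+|x|)^{-3/2})$ uniformly in $u$. Put
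$$\Pi(u,t,x)=\int_{\mathbb R}\int e^{i(r\,x\cdot e+tr^m)}\,\nu_u(de)\,dr.$$
The decay gives $|\Pi|\le C/|x|$. Integrating first in $r$, van der Corput's lemma gives $|\Pi|\le C|t|^{-1/m}$. The same two arguments show that $\Pi$ is continuous for $(t,x)\ne0$.

Let $g$ be the stable density with characteristic function $\exp(-|u|^{2/m})$. It is smooth and bounded. For $d>0$ define
$$A(re)=|r|^{-m}a_0(e)\,d^{-1}g(P(e)/d),\qquad r\in\mathbb R\setminus\{0\}.$$
In polar coordinates, up to a positive constant, the resulting function satisfies
$$\pi_0(t/d,x)=\int g(v)\,\Pi(dv,tv,x)\,\mathrm dv .$$
Here the first argument of $\Pi$ is the product of $d$ and $v$. On $\{\rho(t,x)=1\}$ the integrand is at most $Cg(v)(1+|v|^{-1/m})$. So as $d\to0$ the right side converges uniformly there to a continuous function. For $t\neq0$ this limit equals
$$\int\!\!\int e^{ir\,x\cdot e-|t|^{2/m}r^2}\,dr\,\nu_0(de)=\sqrt\pi\,|t|^{-1/m}\int\exp\Big\{-\frac{(x\cdot e)^2}{4|t|^{2/m}}\Big\}\nu_0(de)>0.$$
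It is also positive at $(0,x)$ if $x\cdot e^0=0$, because then $\nu_0\{|x\cdot e|\le z\}\ge cz$ for small $z$.

*Conclusion.* Every unit vector $x$ is orthogonal to a good point. By compactness, finitely many patches have limits whose sum is positive on $\{\rho=1\}$. Add their functions $A$, with a common small $d$. Homogeneity gives positivity for all $(t,x)\ne0$. $\square$

### B.5. Proof of Theorem 2

In this proof the constants depend only on $F$. Take $\|b\|=1$. Changing the sign of $a$ if necessary, assume that the squares of the positive weights sum to at least $1/2$.

Group the positive weights into dyadic classes $(2^{-l-1},2^{-l}]$. The classes with fewer than $k+2$ members contribute at most $C\delta^2$ to the sum of squares. Let $(b_*/2,b_*]$ be the highest remaining class, and let $J$ index $k+2$ of its members. Let $J'$ index the other positive weights that do not exceed $b_*$. For small $\delta$ we have $b_*\le2\delta$ and $\sum_{J'}b_j^2\ge1/4$.

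*A small gain everywhere.* For the weights $b_j/b_*$, $j\in J$, there is a map $G$ with $LG=\chi^2(D)$ and $\|G\|\le C$. For symmetric $F$ this was shown in Appendix B.2.

For odd $k$ take $G=(\chi/\Lambda)(D):L^1\to L^2$. Since the weights are positive, $|\operatorname{Re}\Lambda|\ge c|\omega|^m$ and $\partial_1\operatorname{Im}\Lambda\ge c$. Writing $\omega=(\omega_1,\omega')$, we get $\int|\chi/\Lambda|^2d\omega_1\le C|\omega'|^{-m}$, which is locally integrable on $\mathbb R^{k+1}$.

Let $\Psi(y)=\prod_{j\in J}(1+y_j^2)^{-1}$ and $\Phi(\mu)=E\Psi(\mu+\varepsilon)$. Then $\Phi\asymp\Psi\asymp\mathcal S\Psi$. Apply Proposition 1(II) with $w=c\Psi$ and multiply the result by $b_*$. This gives $\psi_0$ with
$$\Delta_{\psi_0}\ge c\,b_*^2\Phi.\tag{10}$$

*A large gain near zero.* For a small fixed $z>0$ let
$$\Omega(x)=(1-\cos zx)(2+\sin zx).$$
Divide each term $e^{iux}$ of this trigonometric polynomial by $Ee^{iu\varepsilon_1}$. This gives a bounded real function $g$ with $Eg(x+\varepsilon_1)=\Omega(x)$. The function $\tilde\Omega(x)=E\{\varepsilon_1g(x+\varepsilon_1)\}$ satisfies
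$$\kappa:=\tilde\Omega(0)=-2\operatorname{Re}\ell(z)+\operatorname{Im}\{\ell(z)-\ell(2z)/2\},$$
which is non-zero by (2). Since $\Omega(x)\ge|e^{izx}-1|^2/2$, we also have $|\tilde\Omega-\kappa|\le|\kappa|/4+C\Omega$.

Put
$$W=\prod_{j\in J'}\{1-b_jg(Y_j)\},\qquad \nu=\sum_{j\in J'}b_j\Omega(\mu_j).$$
By independence, for small $\delta$,
$$e^{-2\nu}\le EW\le e^{-\nu},\qquad EW^2\le C\,EW,$$
and
$$-\operatorname{sgn}(\kappa)E(\zeta W)=EW\sum_{j\in J'}\frac{b_j^2\operatorname{sgn}(\kappa)\tilde\Omega(\mu_j)}{1-b_j\Omega(\mu_j)}\ge EW\,\big(|\kappa|/8-Cb_*\nu\big).$$
Also $|E\{\zeta\Psi(Y)\}|\le Cb_*\Phi$ and $E\Psi^2(Y)\le\Phi$.

Let $\psi_1=-c_2\operatorname{sgn}(\kappa)\Psi(Y)W$, with $c_2>0$ small. Its two factors are independent. Hence, for some $c_1>0$ and all small $\delta$,
$$\Delta_{\psi_1}\ge\Phi\,EW\,(2c_1-Cb_*\nu)\ge\Phi\,(c_1EW-Cb_*^3).\tag{11}$$
The last step holds because $c_1-Cb_*\nu$ is negative only if $\nu\ge c/b_*$, and then $\nu e^{-\nu}\le Cb_*^2$.

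*Combination.* The gain is concave in $\psi$. For small $\delta$, (10) and (11) show that $\psi=(\psi_0+\psi_1)/2$ has gain at least $c_1\Phi e^{-2\nu}/2$, which is positive at every $\mu$. Under the conditions on $\mu$ in the theorem, $\Phi\ge c$ and $\nu\le C\sum_j|b_j|\mu_j^2\le C$. The gain is then bounded below by a positive constant. $\square$
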